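\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{pseudocode}{Pseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}

\title{Exact linear programs of polynomial size\\ for Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multimarginal Optimal Transport ($MOT$) statistic for $k$ measures on $N$ points of $\R^d$, its limit laws, and the Wasserstein barycenter of the measures are given by linear programs of size $N^k$. This paper shows that, for fixed $d$, these programs can be replaced without any error by linear programs of size polynomial in $k$ and $N$. The size bound holds for arbitrary real support points and weights, and the constraint matrix has entries in $\{0,\pm1\}$. It follows that Wasserstein barycenters in fixed dimension can be computed in strongly polynomial time, and that the conservative relaxation proposed for calibrating the $k$-sample $MOT$ test has an exact counterpart of polynomial size. We also show that the quadratic cost is exceptional. For every other exponent $p\in(1,\infty)$, exact linear programs for $p$-Wasserstein barycenters with generic weights have size exponential in $k$, even on two points of the line.
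\end{abstract}

\tableofcontents

\section{Introduction}

Given samples from probability measures $\mu_1,\dots,\mu_k$, the $k$-sample problem is to test
\[
H_0:\ \mu_1=\cdots=\mu_k\qquad\text{against}\qquad H_a:\ \text{the measures are not all equal},
\]
and under $H_a$ to quantify the difference. Kravtsova \cite{Kravtsova} treats both tasks on finite subsets of $\R^d$ through the optimal value of the Multimarginal Optimal Transport program, which is the variance of the collection in Wasserstein space. That paper derives the limit laws of the empirical value under both hypotheses, extending the two-sample theory of \cite{Sommerfeld}. Related tests are developed in \cite{Groppe}.

Each step of this method is a linear program of exponential size. With $N$ support points, the statistic has $N^k$ variables, and a single draw from a limit law has $N^k$ constraints. For this reason \cite{Kravtsova} proposes to calibrate the test by a relaxation $UB_0$ with about $kN^2$ constraints. The relaxation is exact for $k=2$ and conservative for larger $k$, and its improvement is left as an open direction. The same obstacle arises in computing Wasserstein barycenters, where the known exact linear programs for general supports grow exponentially \cite{Anderes,BP}.

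This paper shows that in fixed dimension a linear program can be both exact and of polynomial size. We build one constraint matrix from the supports and weights. It then serves for the barycenter, the test statistic, all resampled versions of the statistic, and both limit laws.

\par\textbf{Organization of the paper:} The rest of the Introduction states the problem (Sec.~\ref{sec:problem}), reviews earlier work (Sec.~\ref{sec:existing}) and lists the contributions (Sec.~\ref{sec:contrib}). Section \ref{sec:main} constructs the program, proves that it is exact, and gives the lower bound for other costs. Section \ref{sec:sampling} applies the program to barycenters and to the limit laws. Section \ref{sec:discussion} discusses limitations. Appendix \ref{app} contains the remaining proofs.

\subsection{Multimarginal Optimal Transport as a linear program}\label{sec:problem}

Let $k,N\ge2$. For $i=1,\dots,k$, let $\mu_i$ be a probability measure on a set $\X_i\subset\R^d$ with at most $N$ points. Fix weights $\lambda_i>0$ with sum $1$. The cost of a tuple $x=(x_1,\dots,x_k)\in\X_1\times\cdots\times\X_k$ is
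\begin{equation}\label{eq:cost}
c(x):=\min_{y\in\R^d}\sum_{i}\lambda_i\|x_i-y\|^2=\sum_{i<j}\lambda_i\lambda_j\|x_i-x_j\|^2 .
\end{equation}
Write $\mu=(\mu_1,\dots,\mu_k)$, and let $A$ be the matrix that sends a measure on tuples to its $k$ marginals. Then
\begin{equation}\label{eq:mot}
MOT(\mu):=\min\{\langle c,\gamma\rangle: A\gamma=\mu,\ \gamma\ge0\}=\max_{u\in\U}\langle u,\mu\rangle ,
\end{equation}
where
\[
\U:=\{u:A'u\le c\}=\Big\{(u_1,\dots,u_k):\ \sum_i u_i(x_i)\le c(x)\text{ for all tuples }x\Big\}.
\]
A feasible $\gamma$ is called a multicoupling. The value \eqref{eq:mot} equals $\min_\nu\sum_i\lambda_iW_2^2(\mu_i,\nu)$, and the law of $\sum_i\lambda_ix_i$ under an optimal multicoupling is a minimizer $\nu$, that is, a Wasserstein barycenter \cite{Agueh,Anderes}. The setting of \cite{Kravtsova} is $\X_1=\cdots=\X_k$ and $\lambda_i=1/k$.

By an \emph{exact linear program} for $MOT$ we mean real matrices $\widehat A,L$ and a real vector $\widehat c$ such that
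\begin{equation}\label{eq:exactLP}
MOT(\mu)=\min\{\langle\widehat c,w\rangle:\ \widehat Aw=L\mu,\ w\ge0\}\qquad\text{for all }\mu .
\end{equation}
The data may depend on the supports and weights, but not on $\mu$. The \emph{size} of the program is the larger dimension of $\widehat A$.

\subsection{Existing results on the complexity of $MOT$}\label{sec:existing}

Exact linear programs for discrete barycenters were given in \cite{Anderes} and reduced in \cite{BP}. They have polynomial size when the weighted averages $\sum_i\lambda_ix_i$ take polynomially many values, as for equal weights on a full regular grid. For general supports their size is exponential in $k$. Restricting the support of the barycenter gives smaller programs that are approximate \cite{WangXie}.

The closest earlier result is due to Altschuler and Boix-Adser\`a \cite{ABA}. They construct a separation oracle for $\U$ from power diagrams and use the ellipsoid method to compute a barycenter, for fixed $d$, in time polynomial in $k$, $N$ and the bit length of the input. The polynomial bound for the derivative bootstrap in \cite{Kravtsova} rests on this oracle. A recent geometric algorithm \cite{Geometric} also runs in polynomial time for fixed $d$. If $d$ is part of the input, the problem is NP-hard \cite{ABAhard}.

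A polynomial time algorithm does not imply the existence of a small linear program. The perfect matching polytope is the standard counterexample \cite{Rothvoss}. To our knowledge, neither an exact linear program of polynomial size nor a strongly polynomial algorithm was known for \eqref{eq:mot} in any dimension $d\ge2$.

\subsection{Summary of contributions}\label{sec:contrib}

\par\textit{An exact program of polynomial size:} For fixed $d$, Theorem \ref{thm:main} gives a program \eqref{eq:exactLP} of size polynomial in $k$ and $N$. Its optimal solutions contain an optimal multicoupling, and its dual describes all of $\U$.

\par\textit{The role of the quadratic cost:} Theorem \ref{thm:lower} shows that the corresponding statement for $p$-Wasserstein barycenters fails for every $p\in(1,\infty)$ other than $2$.

\par\textit{Strongly polynomial computation:} A barycenter can be computed with a number of arithmetic operations that is polynomial in $k$ and $N$ alone (Corollary \ref{cor:strong}). This removes the bit length from the operation count of \cite{ABA}.

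\par\textit{Exact calibration:} The null and alternative limits of \cite{Kravtsova} are values of linear programs of polynomial size, for every realization of the underlying Gaussian vectors (Corollary \ref{cor:limits}).

\medskip
The construction uses several known devices. Local distributions that agree on shared marginals are the basis of the Sherali--Adams hierarchy \cite{SA}. Writing a dynamic program as a network flow is classical \cite{MRC}, and so is separating a small set of integers by their residues \cite{FKS}. The count in Lemma \ref{lem:slack}(b) is the power diagram argument of \cite{ABA}, which we need only in the analysis. The new ingredients are the multiscale constraints of Section \ref{sec:program} and the truncation argument that proves them exact.

\section{An exact linear program of polynomial size}\label{sec:main}

\subsection{Notation and preliminary definitions}\label{sec:notation}

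The cost \eqref{eq:cost} involves only pairs of coordinates. A natural first attempt is therefore to optimize over couplings $\pi_{ij}$ of the pairs $(\mu_i,\mu_j)$. This already fails in the plane.

\begin{example}[\textbf{Pairwise couplings are not enough}]
Let $a_1,a_2,a_3\in\R^2$ be unit vectors with sum zero, let $\mu_i$ be uniform on $\{\pm a_i\}$, and let $\lambda_i=1/3$. Matching $\pm a_i$ with $\mp a_j$ in each pair gives the value $1/3$. However, every tuple has $c(x)=1-\|x_1+x_2+x_3\|^2/9\ge5/9$.
\end{example}

We will tie the $\pi_{ij}$ together through the position of the weighted average. This position takes exponentially many values, so we record it at one length scale at a time and hash the coarser information.

From here to the end of Section \ref{sec:exact}, we rename each point $\xi\in\X_i$ as $\lambda_i\xi$. The cost becomes
\begin{equation}\label{eq:scaled}
c(x)=\sum_i\lambda_i^{-1}\|x_i\|^2-\|S(x)\|^2,\qquad S(x):=x_1+\cdots+x_k .
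\end{equation}
We number the points of each $\X_i$ starting from $0$. We assume that some $\X_i$ has at least two points, since otherwise the problem is trivial.

\par\textit{Levels.} Let $\Delta$ be the set of all distances $\|\xi-\eta\|_\infty$ between points of the same $\X_i$, including $0$. Put $r_0:=\max\Delta$, and as long as $r_t>0$ put
\[
r_{t+1}:=\max\{r\in\Delta:\ r\le r_t/(2k)\}.
\]
The sequence ends with $r_T=0$, where $1\le T\le kN^2/2$.

\par\textit{Clusters.} At level $t$, join two points of $\X_i$ if their sup-norm distance is at most $r_t$. The \emph{representative} $R_{t,i}(\xi)$ is the first point of the connected component of $\xi$. At level $0$ each $\X_i$ has a single representative, and at level $T$ every point represents itself. By the choice of $r_{t+1}$, for $t<T$ and $\xi,\eta\in\X_i$,
\begin{equation}\label{eq:cluster}
\|\xi-\eta\|\le\frac{r_t}{2k}\quad\Longrightarrow\quad R_{\ell,i}(\xi)=R_{\ell,i}(\eta)\ \text{ for }\ell=t,t+1 .
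\end{equation}

\par\textit{Offsets.} Put $\delta_t:=r_t/(18dk^2)$ and $\varepsilon_t:=r_t/(36k)$. For $t<T$, let $o_{t,i}(\xi)$ be a point of $\mathbb Z^d$ nearest to $(\xi-R_{t,i}(\xi))/\delta_t$. Put $o_{T,i}:=0$. Define the residual $e_{t,i}$ by
\[
\xi=R_{t,i}(\xi)+\delta_t\,o_{t,i}(\xi)+e_{t,i}(\xi).
\]
A component has sup-norm diameter at most $Nr_t$, and the rounding error is at most $\sqrt d\,\delta_t/2$. Hence
\begin{equation}\label{eq:bounds}
\|o_{t,i}(\xi)\|_\infty\le18dk^2N,\qquad\|e_{t,i}(\xi)\|\le\varepsilon_t/k .
\end{equation}

\par\textit{Hashes.} Let $n_{t,i}(\xi)$ be $N^{i-1}$ times the number of the point $R_{t,i}(\xi)$. For an integer modulus
\[
1\le q\le Q:=(kN)^{4d+3},
\]
let $h^q_{t,i}(\xi)\in\{0,\dots,q-1\}$ be the residue of $n_{t,i}(\xi)$ modulo $q$.

\par\textit{Signatures.} Omitting the index $i$ means summing over the coordinates of a tuple. For example, $e_t(x):=\sum_ie_{t,i}(x_i)$. Thus
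\begin{equation}\label{eq:decomp}
S=R_t+\delta_to_t+e_t,\qquad\|e_t\|\le\varepsilon_t,\qquad e_T=0 .
\end{equation}
The base-$N$ digits of the integer $n_t(x)\in[0,N^k)$ identify all $k$ representatives, and $h^q_t(x)\equiv n_t(x)$ modulo $q$. The \emph{signature} of $x$ at level $t$ is
\[
\sigma^q_t(x):=\big(h^q_t(x),\,o_t(x)\big)\in\mathbb Z^{1+d}.
\]
It is a sum over coordinates, and for fixed $d$ it takes polynomially many values.

\subsection{Definition of the program}\label{sec:program}

The program has two kinds of unknowns. For each pair $i,j$ there is a coupling $\pi_{ij}$ of $\mu_i$ and $\mu_j$, where $\pi_{ji}$ is the transpose of $\pi_{ij}$ and $\pi_{jj}$ is the identity coupling. For each $q\le Q$, $0\le t<T$ and $1\le j\le k$ there is a multicoupling $\gamma^q_{t,j}$ of $\mu$. The constraints, for all $q,t,i,j$, are as follows.
\begin{itemize}
\item[(R1)] Under $\gamma^q_{t,j}$, the pair $(x_i,x_j)$ has law $\pi_{ij}$.
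\item[(R2)] The triple $(\sigma^q_t(x),\sigma^q_{t+1}(x),x_i)$ has the same law under $\gamma^q_{t,j}$ and $\gamma^q_{t,1}$.
\item[(R3)] If $t\ge1$, the pair $(\sigma^q_t(x),x_i)$ has the same law under $\gamma^q_{t,1}$ and $\gamma^q_{t-1,1}$.
\end{itemize}
We minimize
\begin{equation}\label{eq:J}
J:=\sum_i\lambda_i^{-1}\int\|\xi\|^2\,d\mu_i(\xi)-\sum_{i,j}\int\langle\xi,\eta\rangle\,d\pi_{ij}(\xi,\eta).
\end{equation}

Constraint (R1) requires $\gamma^q_{t,j}$ to reproduce only the pairs that contain $j$. Each multicoupling therefore enters only through the laws of $(\sigma^q_t,\sigma^q_{t+1},x_j,x_i)$ for $i=1,\dots,k$. These laws can be encoded by a flow in a network of polynomial size that keeps the running sum of the signatures. The variables of the linear program are the arc flows, the entries of the $\pi_{ij}$, and a copy of $\mu$. The multicouplings are recovered by decomposing the flows into paths.

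\subsection{Size and exactness}\label{sec:exact}

\begin{theorem}[\textbf{Exact linear program of polynomial size}]\label{thm:main}
Fix $d\ge1$. For all supports $\X_1,\dots,\X_k\subset\R^d$ with at most $N$ points each and all weights $\lambda$, the following hold.
\begin{itemize}
\item[(a)] The problem of Section \ref{sec:program} can be written as
\begin{equation}\label{eq:LP}
\min\{\langle\widehat c,w\rangle:\ Bw=0,\ Mw=\mu,\ w\ge0\},
\end{equation}
where $B$ and $M$ have entries in $\{0,\pm1\}$ and $O_d\big((kN)^{32d+23}\big)$ rows and columns. The data $B,M,\widehat c$ do not depend on $\mu$. They can be computed with $\mathrm{poly}(k,N)$ arithmetic operations and comparisons.
\item[(b)] For every $\mu$, the value of \eqref{eq:LP} is $MOT(\mu)$. For every optimal $w$ and every path decomposition of its flows, at least one of the measures $\gamma^q_{T-1,1}$, $q\le Q$, is an optimal multicoupling.
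\item[(c)] The dual feasible set of $MOT$ is
\[
\U=\{u:\ M'u+B'\zeta\le\widehat c\ \text{ for some }\zeta\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof summary for Theorem \ref{thm:main}]
Part (a) is proved in Appendix \ref{app:size}. Parts (b) and (c) are deduced in Appendix \ref{app:exact} from the inequality $J\ge\langle u,\mu\rangle$ for $u\in\U$, which we prove below in three steps.
\begin{itemize}
\item[] \underline{Step 1} The vector $u$ singles out polynomially many tuples, and some modulus $q$ separates their representatives at every level (Lemmas \ref{lem:slack} and \ref{lem:hash}).
\item[] \underline{Step 2} This lets us guess $S(x)$ from a signature. The guess can be wrong, but then a truncated version of the slack of $u$ is large enough to pay for the error (Lemma \ref{lem:level}).
\item[] \underline{Step 3} The truncated slacks telescope over the levels (Proposition \ref{prop:gap}).\qedhere
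\end{itemize}
\end{proof}

Fix $u\in\U$ for the rest of this subsection. Put $\alpha_i(\xi):=\lambda_i^{-1}\|\xi\|^2-u_i(\xi)$. The \emph{slack} of $u$ is
\[
s(x):=c(x)-\sum_iu_i(x_i)=\sum_i\alpha_i(x_i)-\|S(x)\|^2\ \ge0 .
\]
For $y\in\R^d$ and $\xi\in\X_i$, define
\begin{align*}
m_i(y)&:=\min_{\eta\in\X_i}\{\alpha_i(\eta)-2\langle\eta,y\rangle\},\\
v_i(\xi,y)&:=\alpha_i(\xi)-2\langle\xi,y\rangle-m_i(y)\ \ge0,\\
g(y)&:=\|y\|^2+\sum_im_i(y).
\end{align*}
We say that a tuple $z$ is \emph{optimal at $y$} if $v_i(z_i,y)=0$ for all $i$.

\begin{lemma}[\textbf{Geometry of the slack}]\label{lem:slack}\leavevmode
\begin{itemize}
\item[(a)] We have $g\ge0$, and for all tuples $x$ and all $y\in\R^d$,
\begin{equation}\label{eq:identity}
s(x)+\|S(x)-y\|^2=g(y)+\sum_iv_i(x_i,y).
\end{equation}
\item[(b)] There is a set $Z$ of at most $(kN^2)^d$ tuples such that, for each $y$, some $z\in Z$ is optimal at $y$.
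\item[(c)] If $z$ is optimal at $y$ and $\xi\in\X_i$, then
\[
\|\xi-z_i\|\le\sqrt{g(y)}+\sqrt{g(y)+v_i(\xi,y)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both sides of \eqref{eq:identity} equal $\|y\|^2+\sum_i(\alpha_i(x_i)-2\langle x_i,y\rangle)$. Taking $x$ optimal at $y$ gives $g(y)\ge0$.

(b) For distinct $\xi,\eta\in\X_i$, the equation $\alpha_i(\xi)-2\langle\xi,y\rangle=\alpha_i(\eta)-2\langle\eta,y\rangle$ defines a hyperplane. There are $H<kN^2$ such hyperplanes. They cut $\R^d$ into at most $\sum_{\ell\le d}\binom H\ell\le(H+1)^d$ open regions. On each region the optimal tuple is unique and constant, and by continuity it is optimal on the closure. The closures cover $\R^d$, so we take one tuple per region.

(c) Let $z'$ be $z$ with $z_i$ replaced by $\xi$. Since $s\ge0$, identity \eqref{eq:identity} gives
\[
\|S(z)-y\|^2\le g(y),\qquad\|S(z')-y\|^2\le g(y)+v_i(\xi,y).
\]
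The claim follows from $S(z')-S(z)=\xi-z_i$.
\end{proof}

\begin{lemma}[\textbf{A separating modulus}]\label{lem:hash}
There is $q\le Q$ such that, for all $0\le t\le T$ and $z,z'\in Z$, the equality $h^q_t(z)=h^q_t(z')$ implies $R_t(z)=R_t(z')$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the product of the nonzero numbers $|n_t(z)-n_t(z')|$ over all levels and all unordered pairs in $Z$. Level $0$ contributes no factor. So there are at most $T|Z|^2/2\le kN^2(kN)^{4d}/4$ factors, each less than $N^k\le2^{kN}$. Hence $1\le\Pi\le2^{Q/4}$.

We have $\operatorname{lcm}(1,\dots,Q)\ge2^Q$ for $Q\ge9$ \cite{Nair}, so some $q\le Q$ does not divide $\Pi$. This $q$ divides none of the factors. If $h^q_t(z)=h^q_t(z')$, then $q$ divides $n_t(z)-n_t(z')$, which must therefore be zero. Thus $z$ and $z'$ have the same representatives.
\end{proof}

Fix this $q$ and omit it from the notation. For $0\le t\le T$, define the guess
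\[
y_t(x):=\begin{cases}R_t(z)+\delta_to_t(x)&\text{if }h_t(x)=h_t(z)\text{ for some }z\in Z,\\ 0&\text{otherwise.}\end{cases}
\]
By Lemma \ref{lem:hash}, this is a well-defined function of $\sigma_t(x)$. If $x$ has the same level-$t$ representatives as some $z\in Z$, then \eqref{eq:decomp} gives
\begin{equation}\label{eq:correct}
y_t(x)=S(x)-e_t(x).
\end{equation}
In particular, \eqref{eq:correct} holds for all $x$ when $t=0$.

Put $\tau_t:=36\varepsilon_t^2$. Since $r_{t+1}\le r_t/(2k)$ and $k\ge2$, for $t<T$ we have
\begin{equation}\label{eq:tau}
3\sqrt{\tau_t}=\frac{r_t}{2k},\qquad(k+1)\tau_{t+1}\le\frac{k+1}{4k^2}\,\tau_t\le12\varepsilon_t^2 .
\end{equation}
We truncate each of the $k+1$ terms on the right of \eqref{eq:identity} at $\tau_t$, and count the terms that reach this threshold:
\begin{align*}
\Psi_t(x)&:=\min\{g(y_t(x)),\tau_t\}+\sum_i\min\{v_i(x_i,y_t(x)),\tau_t\},\\
\beta_t(x)&:=\mathbf 1\{g(y_t(x))\ge\tau_t\}+\sum_i\mathbf 1\{v_i(x_i,y_t(x))\ge\tau_t\}.
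\end{align*}
Both are sums of functions of the pairs $(\sigma_t(x),x_i)$, and $\Psi_T=0$. For $t<T$, let
\[
D_t:=\begin{cases}y_{t+1}-y_t&\text{if }\|y_{t+1}-y_t\|\le2\varepsilon_t,\\0&\text{otherwise.}\end{cases}
\]
This is a function of $(\sigma_t,\sigma_{t+1})$. Finally, put
\[
F_t:=\Psi_t-\Psi_{t+1}-\langle D_t,e_t+e_{t+1}\rangle-8\varepsilon_t^2\beta_t .
\]

\begin{lemma}[\textbf{Passing from one level to the next}]\label{lem:level}
For $0\le t<T$, at every tuple,
\[
\|e_t-e_{t+1}-D_t\|\le4\varepsilon_t\beta_t\qquad\text{and}\qquad F_t\ge0 .
\]
Moreover, $F_{T-1}\ge\min\{s,12\varepsilon_{T-1}^2\}$.
\end{lemma}

\begin{proof}
Suppose first that $\beta_t(x)=0$. Choose $z\in Z$ optimal at $y_t(x)$. By Lemma \ref{lem:slack}(c) and \eqref{eq:tau},
\[
\|x_i-z_i\|\le(1+\sqrt2)\sqrt{\tau_t}\le\frac{r_t}{2k}\qquad\text{for all }i .
\]
By \eqref{eq:cluster}, the tuples $x$ and $z$ have the same representatives at levels $t$ and $t+1$. So \eqref{eq:correct} holds at both levels, and $y_{t+1}-y_t=e_t-e_{t+1}$ at $x$. This vector has norm at most $2\varepsilon_t$, so it equals $D_t$. This proves the first claim.

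No term of $\Psi_t(x)$ is truncated, so \eqref{eq:identity} gives $\Psi_t=s+\|e_t\|^2$ at $x$. The same identity gives $\Psi_{t+1}\le s+\|e_{t+1}\|^2$. As $\langle D_t,e_t+e_{t+1}\rangle=\|e_t\|^2-\|e_{t+1}\|^2$, we obtain
\[
F_t=s+\|e_{t+1}\|^2-\Psi_{t+1}\ge0 .
\]
For $t=T-1$ this expression equals $s$, because $e_T=0$ and $\Psi_T=0$.

Suppose now that $\beta_t(x)\ge1$. The vectors $e_t\pm e_{t+1}$ and $D_t$ all have norm at most $2\varepsilon_t$, which gives the first claim. Also $\Psi_t\ge36\varepsilon_t^2\beta_t$, and $\Psi_{t+1}\le12\varepsilon_t^2$ by \eqref{eq:tau}. Therefore
\[
F_t\ge(36\beta_t-12-4-8\beta_t)\,\varepsilon_t^2\ge12\varepsilon_t^2 .\qedhere
\]
\end{proof}

\begin{prop}[\textbf{Lower bound on the objective}]\label{prop:gap}
Let $u\in\U$, and let $q$ be given by Lemma \ref{lem:hash}. Every feasible point of the problem in Section \ref{sec:program} satisfies
\[
J-\langle u,\mu\rangle\ \ge\ \int\min\{s,12\varepsilon_{T-1}^2\}\,d\gamma^q_{T-1,1}\ \ge\ 0 .
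\]
\end{prop}

\begin{proof}
Write $\E_{t,j}$ for expectation under $\gamma^q_{t,j}$. For families $U=(U_i)$ and $V=(V_i)$ of maps $\X_i\to\R^d$, put
\[
[U,V]:=\sum_{i,j}\int\langle U_i(\xi),V_j(\eta)\rangle\,d\pi_{ij}(\xi,\eta).
\]
This form is bilinear and symmetric. With $U(x)=\sum_iU_i(x_i)$, constraint (R1) gives
\begin{equation}\label{eq:form}
[U,V]=\sum_j\E_{t,j}\langle U(x),V_j(x_j)\rangle\qquad\text{for every }0\le t<T .
\end{equation}
We regard $S$ as the family of identity maps and $e_t$ as the family $(e_{t,i})$. Then $J-\langle u,\mu\rangle=\sum_i\langle\alpha_i,\mu_i\rangle-[S,S]$.

Put $\kappa_t:=[e_t,e_t]$, so that $\kappa_T=0$. Put $\psi_t:=\E_{t,1}\Psi_t$ for $t<T$, and $\psi_T:=0$. By (R3) and $\Psi_T=0$, we also have $\psi_{t+1}=\E_{t,1}\Psi_{t+1}$ for all $t<T$.

\emph{The first level.} By \eqref{eq:correct}, $S-e_0=y_0$ is a function of $\sigma_0$. Using \eqref{eq:form} and then (R2),
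\begin{align*}
[S,S]-\kappa_0=[S-e_0,S+e_0]&=\sum_j\E_{0,j}\langle y_0,\,x_j+e_{0,j}(x_j)\rangle\\
&=\E_{0,1}\langle y_0,S+e_0\rangle=\E_{0,1}\big(\|S\|^2-\|e_0\|^2\big).
\end{align*}
Together with \eqref{eq:identity} at $y=y_0(x)$, this gives
\begin{equation}\label{eq:start}
J-\langle u,\mu\rangle+\kappa_0=\E_{0,1}\big(s+\|e_0\|^2\big)\ge\psi_0 .
\end{equation}

\emph{From level $t$ to level $t+1$.} Put $V_j:=e_{t,j}+e_{t+1,j}$, so that $\|V_j\|\le2\varepsilon_t/k$ by \eqref{eq:bounds}. Using \eqref{eq:form}, Lemma \ref{lem:level} and (R2) in this order,
\begin{align*}
\kappa_t-\kappa_{t+1}&=\sum_j\E_{t,j}\langle e_t-e_{t+1},V_j(x_j)\rangle\\
&\le\sum_j\E_{t,j}\Big(\langle D_t,V_j(x_j)\rangle+\frac{8\varepsilon_t^2}{k}\,\beta_t\Big)\\
&=\E_{t,1}\big(\langle D_t,e_t+e_{t+1}\rangle+8\varepsilon_t^2\beta_t\big)\\
&=\psi_t-\psi_{t+1}-\E_{t,1}F_t .
\end{align*}
Constraint (R2) applies because the integrand in the second line is a sum of terms, each depending only on $(\sigma_t,\sigma_{t+1})$ and one coordinate.

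Summing over $t$ gives $\kappa_0\le\psi_0-\sum_t\E_{t,1}F_t$. By \eqref{eq:start},
\[
J-\langle u,\mu\rangle\ge\sum_{t=0}^{T-1}\E_{t,1}F_t ,
\]
and Lemma \ref{lem:level} completes the proof.
\end{proof}

\begin{remark}
The set $Z$ and the guesses $y_t$ depend on $u$, but they occur only in the proof. The program includes every modulus $q\le Q$, which is why it works for all $\mu$ at once. The proof also allows arbitrary functions in place of $\lambda_i^{-1}\|x_i\|^2$ in \eqref{eq:scaled}. With two-point supports, it shows that the convex envelope of any concave quadratic function of fixed rank on $\{0,1\}^k$ is given by a linear program of polynomial size.
\end{remark}

\subsection{Other ground costs}

For $1<p<\infty$, let $MOT_p$ be the value of \eqref{eq:mot} with the cost $c_p(x):=\min_y\sum_i\lambda_i\|x_i-y\|^p$, in the original coordinates. This is the $p$-Wasserstein barycenter problem.

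\begin{theorem}[\textbf{Exponential size for $p\ne2$}]\label{thm:lower}
Let $p\in(1,\infty)$ with $p\neq2$, and let $\X_1=\cdots=\X_k=\{0,1\}\subset\R$. For Lebesgue almost every weight vector $\lambda$, every exact linear program for $MOT_p$ has size at least $2^{k/2}/(5k)$.
\end{theorem}

The proof is given in Appendix \ref{app:lower}. It uses the dimension argument of Shoup and Smolensky \cite{SS}; related algebraic bounds for polygons appear in \cite{FRT}. Theorems \ref{thm:main} and \ref{thm:lower} together show that $p=2$ is the only exponent in $(1,\infty)$ for which exact programs of polynomial size exist for all supports and weights in fixed dimension.

\section{Computing barycenters and sampling from the limit laws}\label{sec:sampling}

\subsection{A strongly polynomial algorithm}

An algorithm with rational input is \emph{strongly polynomial} if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and its intermediate numbers have bit length polynomial in that of the input. We use the following result.

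\medskip\par\textbf{Tardos's theorem (\cite{Tardos}).} A rational linear program with an integer constraint matrix can be solved with a number of arithmetic operations polynomial in the encoding length of that matrix, independently of the objective and the right-hand side. The intermediate numbers have bit length polynomial in that of the input.
\medskip

In \eqref{eq:LP}, the matrix has entries in $\{0,\pm1\}$, so the theorem applies with a bound that depends only on $k$, $N$ and $d$.

\begin{pseudocode}[\textbf{Computing a barycenter}]\label{pseudo}
Given the supports, the weights and $\mu$:
\begin{enumerate}
\item Construct $B$, $M$ and $\widehat c$, and solve \eqref{eq:LP} by Tardos's algorithm.
\item For each $q\le Q$, decompose the flow that encodes $\gamma^q_{T-1,1}$ into paths. Let $\gamma$ be the cheapest of the resulting multicouplings.
\item While the columns of $A$ indexed by the support of $\gamma$ are linearly dependent, move $\gamma$ along a kernel vector of these columns until an entry becomes zero.
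\item Return the law of $\sum_i\lambda_ix_i$ under $\gamma$, in the original coordinates.
\end{enumerate}
\end{pseudocode}

\begin{coro}[\textbf{Barycenters in strongly polynomial time}]\label{cor:strong}
For fixed $d$, Pseudocode \ref{pseudo} is strongly polynomial. It computes $MOT(\mu)$, an optimal multicoupling, and a Wasserstein barycenter with at most $kN-k+1$ atoms.
\end{coro}

\begin{proof}
Step 1 is strongly polynomial by Theorem \ref{thm:main}(a) and Tardos's theorem. Each path removed in Step 2 empties an arc, so there are polynomially many paths. The resulting $\gamma$ is optimal by Theorem \ref{thm:main}(b).

By complementary slackness, every multicoupling supported within the support of $\gamma$ is also optimal. So Step 3 preserves optimality, and it ends with at most $\operatorname{rank}A\le kN-k+1$ atoms. It makes polynomially many moves. The kernel vectors can be taken integer with $\mathrm{poly}(k,N)$ bits, so each move adds only polynomially many bits to a common denominator of $\gamma$.
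\end{proof}

The corollary also covers each replicate of the $m$-out-of-$n$ bootstrap and of the permutation test in \cite{Kravtsova}. These replicates change only the right-hand side of \eqref{eq:LP}.

\subsection{An exact replacement for $UB_0$}

Let all supports equal $\X$ and let $\lambda_i=1/k$. Let $\widehat\mu_n$ collect the empirical measures of $k$ independent samples of sizes $n_i\to\infty$, where $n_i/\sum_jn_j\to\ell_i\in(0,1)$. Put
\[
\rho_n:=\frac{\sqrt{n_1\cdots n_k}}{(n_1+\cdots+n_k)^{(k-1)/2}},\qquad a_i:=\prod_{j\ne i}\ell_j .
\]
The limit theorem of \cite{Kravtsova} states that
\[
\rho_n\big(MOT(\widehat\mu_n)-MOT(\mu)\big)\ \xrightarrow{\text{in law}}\ \max_{u\in\Phi^*}\sum_i\sqrt{a_i}\,\langle u_i,G_i\rangle .
\]
Here $\Phi^*:=\{u\in\U:\langle u,\mu\rangle=MOT(\mu)\}$, and the $G_i\sim\mathcal N(0,\operatorname{diag}(\mu_i)-\mu_i\mu_i')$ are independent. Under $H_a$ the limit is denoted by $X_a$. Under $H_0$, with $\mu_1$ charging every point of $\X$, we have $\Phi^*=\{u\in\U:\sum_iu_i=0\}$, and the limit is denoted by $X_0$.

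\begin{coro}[\textbf{Exact programs for the limit laws}]\label{cor:limits}
For every realization of $G_1,\dots,G_k$,
\begin{equation}\label{eq:null}
X_0=\max\Big\{\sum_i\sqrt{a_i}\,\langle u_i,G_i\rangle:\ \sum_iu_i=0,\ \ M'u+B'\zeta\le\widehat c\Big\}.
\end{equation}
If $w^*$ is any optimal solution of \eqref{eq:LP}, then $X_a$ is the maximum of the same objective subject to $M'u+B'\zeta\le\widehat c$, with equality in each row where $w^*$ is positive. For fixed $d$, both programs have polynomial size, and for rational data they are solvable in strongly polynomial time.
\end{coro}

\begin{proof}
Equation \eqref{eq:null} follows from Theorem \ref{thm:main}(c). If $M'u+B'\zeta\le\widehat c$, then
\[
MOT(\mu)-\langle u,\mu\rangle=\langle\widehat c-M'u-B'\zeta,\,w^*\rangle
\]
is a sum of nonnegative terms. It vanishes exactly when the stated equalities hold, which identifies $\Phi^*$. Both constraint matrices have entries in $\{0,\pm1\}$, so Tardos's theorem applies.
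\end{proof}

Using \eqref{eq:null} in the derivative bootstrap of \cite{Kravtsova} therefore gives exactly the cut-off of the full program. Table \ref{table} compares the available programs, and the next example shows how much is lost with $UB_0$.

\begin{example}[\textbf{The loss incurred by $UB_0$}]
Take $\X=\{0,1\}$ and equal sample sizes. The monotone multicoupling gives $MOT(\mu)=k^{-2}\sum_{i<j}|\mu_i(1)-\mu_j(1)|$. Up to a common factor, and with independent standard normal $Y_i$,
\[
X_0=\frac1{k^2}\sum_{i<j}|Y_i-Y_j|,\qquad UB_0=\frac{k-1}{k^2}\sum_{i\ge2}|Y_i-Y_1| .
\]
As $k\to\infty$, the first quantity tends to $1/\sqrt\pi\approx0.56$. The second tends to $\E(|Y_2-Y_1|\mid Y_1)$, whose $95\%$ quantile is about $1.98$. The cut-off from $UB_0$ is thus about $3.5$ times too large.
\end{example}

\begin{table}[ht]
\centering
\caption{Programs for one draw from the null limit, for fixed $d$.}\label{table}
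\medskip
\begin{tabular}{l|c|c}
program & inequality constraints & equal to $X_0$\\\hline
full program \cite{Kravtsova} & $N^k$ & for all $k$\\
$UB_0$ \cite{Kravtsova} & $(k-1)N(N-1)$ & for $k=2$\\
program \eqref{eq:null} & $\mathrm{poly}(k,N)$ & for all $k$
\end{tabular}
\end{table}

\section{Discussion and Conclusions}\label{sec:discussion}

\subsection{Summary of results}

In fixed dimension, the $N^k$ dual constraints of quadratic $MOT$ can be replaced by polynomially many constraints with coefficients $0$ and $\pm1$ in additional variables. This gives exact programs of polynomial size for the $k$-sample statistic and its limit laws, and a strongly polynomial algorithm for Wasserstein barycenters. For no other exponent $p\in(1,\infty)$ do such programs exist in general.

\subsection{Limitations and future directions}

\par\textit{The degree of the polynomial:} The exponent $32d+23$ has not been optimized, and the program as written is far too large for practical use. We claim no speed advantage over existing solvers. It would be useful to know whether a few levels and a single modulus already give accurate cut-offs on real data.

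\par\textit{Growing dimension:} By \cite{ABAhard}, an exact program cannot be constructed in time polynomial in $d$ as well, unless $\mathrm P=\mathrm{NP}$. We do not determine the best dependence of the exponent on $d$.

\par\textit{Approximation for other costs:} Theorem \ref{thm:lower} concerns exact programs and generic real weights. It leaves open whether $MOT_p$ can be approximated to accuracy $\epsilon$ by linear programs of size polynomial in $k$, $N$ and $\log(1/\epsilon)$.

\appendix
\section{Proofs omitted in the main text}\label{app}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{app:size}

\underline{Step 1} (Networks) Fix $q,t,j$. For $\xi\in\X_i$, put
\[
\omega_i(\xi):=\big(h^q_{t,i}(\xi),\,o_{t,i}(\xi),\,h^q_{t+1,i}(\xi),\,o_{t+1,i}(\xi)\big),
\]
so that $(\sigma^q_t(x),\sigma^q_{t+1}(x))=\sum_i\omega_i(x_i)$. By \eqref{eq:bounds}, all partial sums lie in
\[
\Omega:=\Big(\{0,\dots,kq-1\}\times\{-18dk^3N,\dots,18dk^3N\}^d\Big)^2,
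\]
and $|\Omega|\le(37d)^{2d}(kN)^{14d+8}$.

For each $(\omega,\eta)\in\Omega\times\X_j$, form a directed graph with nodes $(i,a)$, where $0\le i\le k$ and $a\in\Omega$. Layer $i$ has an arc labeled $\xi$ from $(i-1,a)$ to $(i,a+\omega_i(\xi))$ for each $\xi\in\X_i$, provided both are nodes. In layer $j$ only the label $\eta$ is allowed. Delete the arcs that lie on no path from $(0,0)$ to $(k,\omega)$. Through their labels, these paths correspond bijectively to the tuples with $(\sigma^q_t,\sigma^q_{t+1})=\omega$ and $x_j=\eta$.

Give each arc a nonnegative variable, and impose flow conservation at the nodes with $0<i<k$. A nonnegative measure on tuples defines such flows by sending the mass of each tuple along its path. Conversely, the graphs are acyclic, so any such flows decompose into paths and come from a nonnegative measure $\gamma$. In either direction, the total flow on the arcs of layer $i$ labeled $\xi$, in the graph indexed by $(\omega,\eta)$, equals
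\begin{equation}\label{eq:flowmass}
\gamma\{(\sigma^q_t,\sigma^q_{t+1})=\omega,\ x_j=\eta,\ x_i=\xi\}.
\end{equation}

\underline{Step 2} (Equations) Let $w$ consist of the arc variables for all $q,t,j$, the entries of $\pi_{ij}$ for $i<j$, and variables $\nu_i(\xi)$ for $\xi\in\X_i$. Put $Mw:=(\nu_1,\dots,\nu_k)$. Let $Bw=0$ consist of the conservation equations, the equations stating that each $\gamma^q_{t,j}$ has marginals $\nu_1,\dots,\nu_k$, and the nontrivial equations of (R1)--(R3).

Every probability in these constraints is a sum of quantities \eqref{eq:flowmass}. Each equation therefore equates two sums over disjoint sets of variables. So the equations are homogeneous, with coefficients in $\{0,\pm1\}$. The objective \eqref{eq:J}, with $\nu_i$ in place of $\mu_i$, is a linear function $\langle\widehat c,w\rangle$.

\underline{Step 3} (Size and construction) For each $(q,t,j)$ there are at most $kN^2|\Omega|^2$ arcs and $O(kN^2|\Omega|^2)$ equations. There are $QTk$ such triples, and
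\[
QTk\cdot kN^2|\Omega|^2\le(kN)^{4d+7}\cdot(37d)^{4d}(kN)^{28d+16}=(37d)^{4d}(kN)^{32d+23}.
\]
The radii and representatives are found by comparing distances. By \eqref{eq:bounds}, each coordinate of an offset is found by comparisons with polynomially many half-integers. The residues are found by repeated multiplication by $N$ and subtraction of $q$. Thus $\mathrm{poly}(k,N)$ operations suffice, and for rational input all numbers involved have polynomial bit length. \qed

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}\label{app:exact}

(b) Given a multicoupling $\gamma$ of $\mu$, take every $\gamma^q_{t,j}$ equal to $\gamma$, and let the $\pi_{ij}$ be its pair marginals. This choice is feasible, and $J=\langle c,\gamma\rangle$ by \eqref{eq:scaled}. So the value of \eqref{eq:LP} is at most $MOT(\mu)$.

Now let $u$ be a maximizer in \eqref{eq:mot}. By Proposition \ref{prop:gap}, every feasible point has $J\ge\langle u,\mu\rangle=MOT(\mu)$. This proves equality of the values.

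The proposition applies to the measures obtained from any path decomposition of an optimal $w$. Since $\varepsilon_{T-1}>0$, it shows that $s=0$ on the support of $\gamma^q_{T-1,1}$, for the modulus $q$ of Lemma \ref{lem:hash}. This multicoupling therefore has cost $\langle u,\mu\rangle=MOT(\mu)$.

(c) Suppose that $M'u+B'\zeta\le\widehat c$. For a tuple $x$, let $w$ be the feasible point built from the point mass at $x$ as in part (b). Then
\[
\sum_iu_i(x_i)=\langle M'u+B'\zeta,w\rangle\le\langle\widehat c,w\rangle=c(x),
\]
so $u\in\U$.

Conversely, let $u\in\U$, and let $w\ge0$ satisfy $Bw=0$. All measures encoded by $w$ have the same total mass. If this mass is zero, then $w=0$. Otherwise we normalize $w$ and apply Proposition \ref{prop:gap}. In both cases $\langle\widehat c-M'u,w\rangle\ge0$. By Farkas' lemma, there is $\zeta$ with $B'\zeta\le\widehat c-M'u$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

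Put $\theta:=1/(p-1)$, so that $\theta\ne1$. For $0<s<1$, the function $(1-s)|y|^p+s|1-y|^p$ is minimized at $y=s^\theta/P(s)$, where $P(s):=s^\theta+(1-s)^\theta$. The minimum is
\[
f(s):=s(1-s)P(s)^{-1/\theta}.
\]
Thus $c_p(x)=f(\sum_i\lambda_ix_i)$ for every nonconstant $x\in\{0,1\}^k$. The function $f$ is real analytic on $(0,1)$.

\medskip
\underline{Step 1} (Translates of $f$) \emph{Let $b_1<\cdots<b_n$ with $b_n-b_1<1/2$. The $2^n$ functions $\prod_{\ell\in I}f(s+b_\ell)$, $I\subseteq\{1,\dots,n\}$, are linearly independent on every nonempty open subinterval of $(-b_1,1-b_n)$.}

We use induction on $n$, starting from the empty family. Translate so that $b_1=0$. By analyticity, a linear relation on a subinterval holds on all of $(0,1-b_n)$. Write it as
\[
U(s)+V(s)f(s)=0,
\]
where $U$ and $V$ are linear combinations of products of the functions $f(s+b_\ell)$ with $\ell\ge2$. It suffices to show that $V\equiv0$. Then $U\equiv0$ as well, and all coefficients vanish by induction. Suppose that $V\not\equiv0$.

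Assume first that $\theta$ is not an integer. The functions $U$ and $V$ are analytic near $s=0$. So $f=-U/V$ agrees, for small $s>0$, with a function meromorphic at $0$. But
\[
f(s)-s=s\Big(1+\Big(\frac s{1-s}\Big)^{\theta}\Big)^{-1/\theta}-s\ \sim\ -\frac{s^{1+\theta}}{\theta}\qquad(s\downarrow0).
\]
A nonzero meromorphic function has integer order at $0$, so this is a contradiction.

Assume next that $\theta\ge2$ is an integer. Then $P$ is a polynomial, and it is nonconstant because $P(0)\ne P(1/2)$. Its roots satisfy $|s|=|1-s|$, so they lie on the line $\operatorname{Re}s=1/2$. They are simple, since $P'(s)=0$ implies $P(s)=s^{\theta-1}$.

Hence $f$ extends holomorphically from $(1/2,1)$ to the half-plane $\operatorname{Re}s>1/2$. The functions $U$ and $V$ extend from $(1/2,1-b_n)$ to the larger half-plane $\operatorname{Re}s>1/2-b_2$, or to $\mathbb C$ if $n=1$. There the identity theorem gives
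\[
(-U/V)^\theta=\frac{(s(1-s))^\theta}{P(s)} .
\]
The right side has a simple pole at each root of $P$, while the poles of the left side have order divisible by $\theta$. This contradiction completes Step 1.

\medskip
\underline{Step 2} (Generic weights) Let $\mathcal F$ be the set of the $n=2^{k-2}$ tuples with $x_1=1$ and $x_k=0$. For $I\subseteq\mathcal F$, the product $C_I:=\prod_{x\in I}c_p(x)$ is a real analytic function of $\lambda$ on the open simplex.

Consider the segment on which $\lambda_i=2^{i-k-2}$ for $1<i<k$ and $\lambda_1=s\in(0,1/2)$, with $\lambda_k$ determined by the sum. On it, $c_p(x)=f(s+b_x)$ with distinct numbers $b_x\in[0,1/4)$. By Step 1, the functions $C_I$ are linearly independent.

Each nontrivial rational combination of them therefore vanishes only on a null set, and there are countably many such combinations. So for almost every $\lambda$, the $2^n$ real numbers $C_I$ are linearly independent over $\mathbb Q$. Fix such a $\lambda$.

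\medskip
\underline{Step 3} (Dimension count) Suppose that \eqref{eq:exactLP} is an exact program for $MOT_p$ of size $R$. We may assume that $R\le2^k$. The data $\widehat A,L,\widehat c$ consist of $K\le R^2+2kR+R\le3kR^2$ real numbers.

For $x\in\mathcal F$, let each $\mu_i$ be the point mass at $x_i$. The program then has value $c_p(x)$, and this value is attained at a basic solution. By Cramer's rule, $c_p(x)=U_x/V_x$, where $U_x$ and $V_x\neq0$ are values of integer polynomials of degree at most $R+1$ in the $K$ data. Consequently the $2^n$ numbers
\[
C_I\prod_{x\in\mathcal F}V_x=\prod_{x\in I}U_x\prod_{x\in\mathcal F\setminus I}V_x
\]
lie in the rational span of the monomials of degree at most $n(R+1)$ in the data. They are linearly independent over $\mathbb Q$ by Step 2. Therefore
\[
2^n\le\big(n(R+1)+1\big)^K\le2^{2kK}.
\]
This gives $2^{k-2}\le6k^2R^2$, and hence $R\ge2^{k/2}/(5k)$. \qed

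\begin{thebibliography}{99}

\bibitem{Agueh} M. Agueh and G. Carlier (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 904--924.

\bibitem{ABA} J. M. Altschuler and E. Boix-Adser\`a (2021). Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{J. Mach. Learn. Res.} 22. arXiv:2006.08012.

\bibitem{ABAhard} J. M. Altschuler and E. Boix-Adser\`a (2022). Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.} 4, 179--203.

\bibitem{Anderes} E. Anderes, S. Borgwardt and J. Miller (2016). Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.} 84, 389--409.

\bibitem{BP} S. Borgwardt and S. Patterson (2020). Improved linear programs for discrete barycenters. \emph{INFORMS J. Optim.} 2, 14--33.

\bibitem{FRT} S. Fiorini, T. Rothvoss and H. R. Tiwary (2012). Extended formulations for polygons. \emph{Discrete Comput. Geom.} 48, 658--668.

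\bibitem{FKS} M. L. Fredman, J. Koml\'os and E. Szemer\'edi (1984). Storing a sparse table with $O(1)$ worst case access time. \emph{J. ACM} 31, 538--544.

\bibitem{Geometric} \emph{A geometric algorithm for free-support Wasserstein barycenters of discrete measures} (2026). arXiv:2612.28705.

\bibitem{Groppe} M. Groppe, L. Niem\"oller, S. Hundrieser, D. Ventzke, A. Blob, S. K\"oster and A. Munk (2025). Optimal transport based testing in factorial designs. arXiv:2509.13970.

\bibitem{Kravtsova} N. Kravtsova (2025). $k$-Sample inference via Multimarginal Optimal Transport. arXiv:2501.05645.

\bibitem{MRC} R. K. Martin, R. L. Rardin and B. A. Campbell (1990). Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.} 38, 127--138.

\bibitem{Nair} M. Nair (1982). On Chebyshev-type inequalities for primes. \emph{Amer. Math. Monthly} 89, 126--129.

\bibitem{Rothvoss} T. Rothvoss (2017). The matching polytope has exponential extension complexity. \emph{J. ACM} 64, Article 41.

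\bibitem{SA} H. D. Sherali and W. P. Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3, 411--430.

\bibitem{SS} V. Shoup and R. Smolensky (1997). Lower bounds for polynomial evaluation and interpolation problems. \emph{Comput. Complexity} 6, 301--311.

\bibitem{Sommerfeld} M. Sommerfeld and A. Munk (2018). Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. Ser. B} 80, 219--238.

\bibitem{Tardos} \'E. Tardos (1986). A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.} 34, 250--256.

\bibitem{WangXie} J. Wang and W. Xie (2025). Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607.

\end{thebibliography}
\end{document}
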